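# Self-Normalized Martingales and a Square-Root Law for Adaptive Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with adaptively chosen covariates, the self-normalized martingale is the in-sample error of least squares. Chen, Qian, Rakhlin and Zhivotovskiy showed that, with no assumptions on the covariates, its worst-case size after $T$ rounds is of order $\log T$ in dimension $d=1$ and of order $T$ for $d\ge2$. We ask whether this is a defect of least squares or a limit on every estimator.

For Gaussian noise there are three regimes. The minimax risk is $(2+o(1))\log T$ for $d=1$, is $\sqrt T$ up to a logarithmic factor for $d=2$, and is exactly $T$ for $d\ge3$. The plane is thus the only dimension in which the worst-case rate of least squares can be improved.

The improvement requires knowing the rule that selected the covariates, although that rule cancels from the likelihood. For estimators that do not know it, the minimax risk is exactly $T$ already in the plane.

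## 1 Introduction

The least squares estimator stands accused of an error as large as the noise itself. Its hearing takes three acts: the charge, the question of whether anyone could have done better, and a piece of evidence that the likelihood ignores. The verdict depends on the dimension.

**Act I: The error of least squares.** Suppose that
$$Y_t=\langle\theta,X_t\rangle+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $X_t\in\mathbb R^d$ is chosen from the earlier observations and $\varepsilon_t$ is fresh standard Gaussian noise. Put $S_T=\sum_t\varepsilon_tX_t$ and $V_T=\sum_tX_tX_t^\top$. Then
$$\|\hat\theta^{\rm LS}-\theta\|_{V_T}^2=S_T^\top V_T^\dagger S_T=:R_T .$$
For a fixed design, $\mathbb ER_T\le d$. Under adaptivity, Lai and Wei (1982) showed that the conditioning of $V_T$ matters, and the standard inequalities carry a regularizer and a log-determinant (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011).

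Chen et al. (2026) determined what is left when such terms are not allowed. For Rademacher noise, they proved that the worst case of $\mathbb ER_T$ is $\Theta(\log T)$ when $d=1$ and is arbitrarily close to $T$ when $d\ge2$. Two adaptively chosen regressors can make least squares fit almost all of the noise.

**Act II: Lower bounds for every estimator.** That result concerns one estimator. A design that misleads least squares at some $\theta$ need not make $\theta$ hard to estimate. To defeat every estimator, it must keep two distant parameters statistically indistinguishable.

Lower bounds of this stronger kind are known. Khamaru et al. (2021) proved a minimax bound of order $d\log T$ for $d\ge2$ and $T\gtrsim d^3$. Lattimore (2023) showed that the continuous-time version of the bound of Abbasi-Yadkori et al. cannot be improved in general. Lin et al. (2023) obtained better upper bounds when only a few coordinates are adaptive and those are well conditioned. For unrestricted designs in a fixed dimension $d\ge2$, these results leave the minimax risk anywhere between $\log T$ and $T$.

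**Act III: Knowing how the data were collected.** An experimenter usually knows the rule that produced the covariates. This rule cancels from every likelihood ratio in (1). Least squares and ridge regression do not use it, nor does a Bayes estimator whose prior is chosen without reference to it.

There are settings where such knowledge helps. Hadad et al. (2021) use known assignment probabilities to restore asymptotic normality in bandit experiments. Robins and Ritov (1997) showed that ignoring a known design can rule out uniform consistency in an infinite-dimensional model. We will see that ignoring it costs a polynomial factor in a Gaussian linear model with two parameters.

**Finale.** The minimax risks in the loss $\|\hat\theta-\theta\|_{V_T}^2$, for the worst design rule, are as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Rule unknown | $(2+o(1))\log T$ | $T$ | $T$ |
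| Rule known | $(2+o(1))\log T$ | $\widetilde\Theta(\sqrt T)$ | $T$ |

Our contributions are the following.

- The main result is the square-root law in the plane. Every design rule admits an estimator with risk $O(\sqrt T\log^{3/2}T)$ uniformly over $\theta\in\mathbb R^2$, together with a scale-invariant confidence ellipsoid (Theorem 7). No assumption is made on the covariates, and the exponent $1/2$ is optimal (Theorem 8).
- In every other cell of the table, least squares has optimal worst-case risk, including the constant (Theorems 4–6). In particular, three adaptively measured parameters are as hard to estimate as $T$ unrelated Gaussian means.

The planar estimator comes from a minimax theorem, and we do not give an efficient algorithm for it. We also leave open whether the factor $\log^{3/2}T$ can be removed.

## 2 Preliminaries

An *environment* $\mathsf{Env}$ is a sequence of Markov kernels giving the law of $X_t$ given $(X_k,Y_k)_{k<t}$. Together with (1), it defines a law $\mathbb P_\theta$ for the data $\mathcal D=(X_t,Y_t)_{t\le T}$. An estimator is a measurable function of $\mathcal D$.

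Let $\mathcal F_t$ be generated by $(X_k,Y_k)_{k\le t}$ and $X_{t+1}$, with $X_{T+1}=0$. Let $\mathbf X$ be the matrix with rows $X_t^\top$. The notation $\lesssim$ hides absolute constants only.

### 2.1 Two estimation games

Depending on whether the environment is known, the minimax risk is
$$\mathcal M_d(T)=\sup_{\mathsf{Env}}\inf_{\hat\theta}\sup_{\theta\in\mathbb R^d}\mathbb E_\theta\|\hat\theta-\theta\|_{V_T}^2
\quad\text{or}\quad
\mathcal M_d^{\rm blind}(T)=\inf_{\hat\theta}\sup_{\mathsf{Env}}\sup_{\theta\in\mathbb R^d}\mathbb E_\theta\|\hat\theta-\theta\|_{V_T}^2 .$$
Both are nondecreasing in $d$, since covariates can be padded with zeros. As $R_T$ is the squared norm of a projection of $\varepsilon=(\varepsilon_t)_{t\le T}$,
$$\mathcal M_d(T)\le\mathcal M_d^{\rm blind}(T)\le\sup_{\mathsf{Env},\theta}\mathbb E_\theta R_T\le T. \tag{2}$$

Estimating $\theta$ in this loss amounts to estimating the noise. Write $\operatorname{mmse}(U\mid\mathcal D)=\mathbb E\|U-\mathbb E[U\mid\mathcal D]\|^2$.

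**Lemma 1.** *Suppose that $\theta$, and possibly $\mathsf{Env}$, are drawn at random before the first round. Then every estimator satisfies*
$$\mathbb E\|\hat\theta-\theta\|_{V_T}^2\ge\operatorname{mmse}(\varepsilon\mid\mathcal D)=T-\mathbb E\big\|\mathbb E[\varepsilon\mid\mathcal D]\big\|^2 .$$

*Proof.* We have $\mathbf X(\hat\theta-\theta)=\varepsilon-(Y-\mathbf X\hat\theta)$, and $Y-\mathbf X\hat\theta$ is a function of $\mathcal D$. ∎

For upper bounds we use a version of the minimax theorem of Wald (1950), proved in Appendix A.

**Lemma 2.** *Fix $\mathsf{Env}$ and $K,\delta>0$, and consider the loss $(\|\hat\theta-\theta\|_{V_T}^2-K)_+$. Suppose that every finitely supported prior admits an estimator with average risk at most $\delta$. Then some estimator has risk at most $2\delta$ at every $\theta\in\mathbb R^d$.*

## 3 When least squares cannot be improved

### 3.1 Dimension one: logarithmic risk

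The next lemma is the Gaussian counterpart of the one-dimensional moment bound of Chen et al. (2026), and we prove it by their method. It is also an ingredient of the planar result.

**Lemma 3.** *Let $(v_t)$ be real and predictable, and let $Z_t=\sum_{k\le t}v_k\varepsilon_k\big/(\sum_{k\le t}v_k^2)^{1/2}$, with $0/0=0$. For $0<\alpha<1/2$,*
$$\mathbb Ee^{\alpha Z_t^2}\le1+t\,e^{\alpha/(1-2\alpha)}.$$
*In particular, $\mathbb Ee^{Z_t^2/4}\le3T$ for $t\le T$.*

**Theorem 4.** *Both $\mathcal M_1(T)$ and $\mathcal M_1^{\rm blind}(T)$ equal $(2+o(1))\log T$.*

For the lower bound, the environment measures successive digits of $\theta$ and stops when one observation is ambiguous.

### 3.2 Dimension three and higher: linear risk

**Theorem 5.** *For every $d\ge3$ and $T\ge1$, $\mathcal M_d(T)=T$.*

*Proof sketch.* Place $\theta$ on one of two skew lines, and measure its position along the line with rapidly increasing precision. Each observation then reveals the previous noise variable, provided one knows the line. Three coordinates allow the environment to give the data the same law on both lines, while reversing its sign convention on one of them at every round. The two lines then explain the same data with opposite noise, and Lemma 1 applies. ∎

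### 3.3 Dimension two with an unknown environment: linear risk

**Theorem 6.** *For every $d\ge2$ and $T\ge1$, $\mathcal M_d^{\rm blind}(T)=T$.*

Here the two explanations may use different environments, which saves one coordinate. Appendix B contains the proofs for this section.

## 4 Estimation in the plane with a known environment

**Theorem 7.** *There is an absolute constant $C$ with the following property. For $d=2$, every environment, every $T\ge1$ and every $\delta\in(0,1/2]$, there is an estimator such that, for all $\theta\in\mathbb R^2$,*
$$\mathbb E_\theta\Big(\|\hat\theta-\theta\|_{V_T}^2-C\sqrt T\log^{3/2}(T/\delta)\Big)_+\le\delta .$$
*In particular, the ellipsoid $\{\vartheta:\|\hat\theta-\vartheta\|_{V_T}^2\le1+C\sqrt T\log^{3/2}(T/\delta)\}$ contains $\theta$ with probability at least $1-\delta$.*

**Theorem 8.** *For $d=2$, $T\ge10^4$ and $\delta\in(0,1/12]$, there is a deterministic environment in which every estimator satisfies*
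$$\sup_\theta\,\mathbb P_\theta\Big(\|\hat\theta-\theta\|_{V_T}^2\ge\tfrac18\sqrt{T\log\tfrac1{4\delta}}\Big)>\delta .$$

Taking $\delta=1/12$ in both theorems gives, for $T\ge10^4$,
$$\sqrt T\lesssim\mathcal M_2(T)\lesssim\sqrt T\log^{3/2}T .$$

The lower bound runs the feedback code of Schalkwijk and Kailath (1966) at a power so low that its output cannot be told from pure noise. The exponent arises as in the square-root law of covert communication (Bash et al., 2013).

The upper bound must exclude every more elaborate way of hiding a parameter. By Lemma 2, it suffices to show that two samples from any posterior are close in the $V_T$ norm. Consider two groups of parameters, each with a nearly constant first coordinate. Let $H_t$ be the Hellinger distance between their predictive laws for $Y_t$. Both groups can retain posterior mass only if $\sum_tH_t^2$ is logarithmic.

The main step shows that, in the plane, the squared distance between the groups grows in expectation by only $\widetilde O(H_t)$ in round $t$. The total growth is therefore $\widetilde O(\sum_tH_t)=\widetilde O(\sqrt T)$. This step fails in dimension three, where the construction of Theorem 5 gains a constant per round with $H_t=0$. Appendix C contains the full proofs.

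## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- B. Bash, D. Goeckel, D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.*, 2013.
- R. Brown, J. Durbin, J. Evans. Techniques for testing the constancy of regression relationships over time. *JRSS B*, 1975.
- F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- V. de la Peña, T. L. Lai, Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.
- V. Hadad, D. Hirshberg, R. Zhan, S. Wager, S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.
- W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.
- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
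- T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- L. Lin, M. Ying, S. Ghosh, K. Khamaru, C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.
- H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.
- J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.
- J. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback I. *IEEE Trans. Inf. Theory*, 1966.
- A. Wald. *Statistical Decision Functions*. Wiley, 1950.
- S. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 2004.

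## A Proofs from Section 2

### A.1 Proof of Lemma 2

First fix a finite set $\Theta\ni0$. The vectors in $\mathbb R^\Theta$ that dominate the risk vector of some estimator form a convex set, because the loss is convex. This set is nonempty, because least squares has finite risk.

Suppose that it misses $(-\infty,2\delta]^\Theta$. Separation gives a prior $\pi$ on $\Theta$ under which every estimator with finite risks on $\Theta$ has average risk at least $2\delta$. Apply the hypothesis to $\frac34\pi+\frac14\mathrm{Unif}(\Theta)$. The resulting estimator has finite risks on $\Theta$ and $\pi$-average risk at most $4\delta/3$, a contradiction. So some estimator has risk at most $2\delta$ throughout $\Theta$.

Now let $\mathcal H$ be the Hilbert space of all $f\in L^2(\mathbb P_0;\mathbb R^T)$ with $f\in\operatorname{range}(\mathbf X)$ almost surely. The laws $\mathbb P_\theta$ are mutually absolutely continuous, so the sets
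$$\mathcal C_\theta=\{f\in\mathcal H:\ \mathbb E_\theta(\|f-\mathbf X\theta\|^2-K)_+\le2\delta\}$$
are well defined. They are convex, and closed by Fatou's lemma, hence weakly closed. The set $\mathcal C_0$ is bounded, hence weakly compact. We have shown that finite intersections of these sets are nonempty, so some $f$ lies in all of them. Take $\hat\theta=\mathbf X^\dagger f$. ∎

## B Proofs from Section 3

### B.1 Proof of Lemma 3

Let $Q_t=\sum_{k\le t}v_k^2$ and
$$(c_t,\sigma_t)=\big(\sqrt{Q_{t-1}},\,v_t\big)\big/\sqrt{Q_t}, \tag{3}$$
with $(c_t,\sigma_t)=(1,0)$ if $Q_t=0$. These coefficients are predictable, $c_t^2+\sigma_t^2=1$, and $Z_t=c_tZ_{t-1}+\sigma_t\varepsilon_t$.

Set $\beta=\alpha\sigma_t^2/(1-2\alpha\sigma_t^2)$, which lies in $[0,\alpha/(1-2\alpha)]$. A Gaussian integral gives
$$\mathbb E[e^{\alpha Z_t^2}\mid\mathcal F_{t-1}]=\sqrt{1+2\beta}\;e^{(\alpha-(1-2\alpha)\beta)Z_{t-1}^2}\le e^{\beta+(\alpha-(1-2\alpha)\beta)Z_{t-1}^2}.$$
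The last exponent is affine in $\beta$, so it is largest at an endpoint. The right side is therefore at most $e^{\alpha Z_{t-1}^2}+e^{\alpha/(1-2\alpha)}$. Take expectations and iterate. ∎

### B.2 Proof of Theorem 4

Lemma 3 and Jensen's inequality give $\mathbb ER_T\le\alpha^{-1}\log(T+1)+(1-2\alpha)^{-1}$ for every $\alpha<1/2$. With (2), this proves the upper bound.

For the lower bound, let $T$ be large and put $\rho^2=2\log T-4\log\log T$. For a large integer $M$, draw $\theta=\sum_{k\le T}\beta_kM^{-k}$ with independent uniform signs $\beta_k$. Let $U_t\in[-\rho M/2,\rho M/2)$ be the residue of $Y_t$ modulo $\rho M$. The environment plays $X_t=\rho M^t$ up to and including the first round $\tau$ with $|U_\tau|\le\rho^{-2}$, and plays zero afterwards.

Fix $T$ and let $M\to\infty$; in this proof, $O(\cdot)$ may depend on $T$. We work on the event $\max_t|\varepsilon_t|\le\sqrt M$, whose probability tends to one. There $U_t=\rho\beta_t+\varepsilon_t+O(1/M)$ for $t\le\tau$. Hence $\mathbb P(\tau\le T)\to1-(1-p)^T$, where
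$$p=\mathbb P(|\rho+\varepsilon_1|\le\rho^{-2})\gtrsim\rho^{-2}e^{-\rho^2/2}\gtrsim(\log T)/T .$$

When $\tau\le T$, reveal to the estimator all digits except $\beta_\tau$. For fixed data, flipping $\beta_\tau$ changes the residuals before round $\tau$ by $O(1/M)$ and leaves the later ones unchanged. It turns the residual $U_\tau-\rho\beta_\tau+O(1/M)$ of round $\tau$ into $U_\tau+\rho\beta_\tau+O(1/M)$.

The posterior log-odds of $\beta_\tau$ are therefore at most $2/\rho+O(M^{-1/2})$ in absolute value. A sign with log-odds $x$ has variance at least $1-x^2/4$. So the conditional variance of $\theta X_\tau$ is at least $\rho^2-1-O(M^{-1/2})$, and
$$\mathcal M_1(T)\ge(\rho^2-1)(1-e^{-pT})=(2-o(1))\log T.\qquad∎$$

### B.3 Proof of Theorem 5

We first record the Schalkwijk–Kailath recursion. Fix $h>0$ and signs $\chi_t$. Let $b\sim\mathsf N(0,1)$, $q_t^2=h(1+h)^{t-1}$ with $q_t>0$, $\mu_0=0$, and
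$$U_t=\chi_tq_t(b-\mu_{t-1})+\varepsilon_t,\qquad\mu_t=\mu_{t-1}+\frac{\chi_tq_tU_t}{(1+h)^t}. \tag{4}$$
By Gaussian conjugacy, $b$ given $U_1,\dots,U_t$ has law $\mathsf N(\mu_t,(1+h)^{-t})$. So the $U_t$ are independent $\mathsf N(0,1+h)$ variables, and $e_t=(1+h)^{t/2}(b-\mu_t)$ is standard normal and independent of $U_1,\dots,U_t$. With $c=(1+h)^{-1/2}$ and $\sigma=c\sqrt h$, substitution gives
$$cU_t=\sigma\chi_te_{t-1}+c\varepsilon_t,\qquad e_t=ce_{t-1}-\sigma\chi_t\varepsilon_t. \tag{5}$$

Now let $d=3$. Draw a uniform bit $i$ independently of $b$. Put $\theta=(b,0,0)$ if $i=0$, and $\theta=(0,b,1)$ if $i=1$. Let $\chi_t^0=1$ and $\chi_t^1=(-1)^t$.

The environment computes $U_t=Y_t-q_t\mu_{t-1}^0$. It updates $\mu_t^0$ and $\mu_t^1$ by the second formula in (4), using the signs $\chi^0$ and $\chi^1$ respectively. It plays
$$X_t=q_t\big(1,\ \chi_t^1,\ \mu_{t-1}^0-\chi_t^1\mu_{t-1}^1\big).$$
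This rule uses only past data. Conditionally on either value of $i$, (4) holds with $\chi=\chi^i$ and $\mu=\mu^i$. Thus $i$, $e_T$ and $(U_t)_{t\le T}$ are independent. Moreover, $\mathcal D$ and $(U_t)_{t\le T}$ determine each other.

Since $\chi_t^i\chi_{t+1}^i=(-1)^i$, equation (5) shows that, up to errors tending to zero in $L^2$ as $h\to\infty$,
$$\varepsilon_t=-(-1)^i\,cU_{t+1}\quad(t<T),\qquad\varepsilon_T=-\chi_T^ie_T .$$
Each right side has conditional mean zero given $\mathcal D$. Hence $\mathbb E[\varepsilon\mid\mathcal D]\to0$ in $L^2$. Lemma 1 and (2) finish the proof. ∎

### B.4 Proof of Theorem 6

Let $d=2$. Let $\zeta_1,\dots,\zeta_T$ be independent standard normals, let $a$ be an independent uniform sign, and put $\theta=(a,M\zeta_1)$ for a large $M$. Pair each value of $\theta$ with the randomized environment
$$X_1=(0,1),\qquad X_{t+1}=M^2X_t+a\big(M^2(Y_t-\langle\theta,X_t\rangle)+M\zeta_{t+1}\big)\,(1,0).$$
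The blind risk is at least the Bayes risk over these pairs.

With $Y_0=0$, we have $\langle\theta,X_t\rangle=M^2Y_{t-1}+M\zeta_t$ for every $t$. The data are therefore a function of
$$A_t=\zeta_t+\varepsilon_t/M\quad(t\le T),\qquad A_t'=a(\varepsilon_t+\zeta_{t+1}/M)\quad(t<T).$$
Given $a$, the vector $(A,A',\varepsilon_T)$ is centered Gaussian, and its covariance tends to the identity as $M\to\infty$. So the law of $(a,A,A',\varepsilon_T)$ converges in total variation to a law with independent coordinates. Under that limit, the vector $\varepsilon^*=(aA_1',\dots,aA_{T-1}',\varepsilon_T)$ has $\operatorname{mmse}(\varepsilon^*\mid A,A')=T$.

For targets with uniformly bounded fourth moments, mmse is continuous under total variation convergence. Indeed, its square root is $1$-Lipschitz in the target in $L^2$, so we may clip the target and then the estimator, making the loss bounded. Since also $\varepsilon-\varepsilon^*\to0$ in $L^2$, we obtain $\operatorname{mmse}(\varepsilon\mid A,A')\to T$. Lemma 1 and (2) finish the proof. ∎

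## C Proofs from Section 4

### C.1 Proof of Theorem 7

**Step 1: Remove one coordinate.** Write $\theta=(a,b)$, let $v_t$ be the second coordinate of $X_t$, and define $c_t,\sigma_t$ by (3). For any candidate $\theta$, put $\varepsilon_t(\theta)=Y_t-\langle\theta,X_t\rangle$, $Z_0(\theta)=0$, and
$$Z_t(\theta)=c_tZ_{t-1}(\theta)+\sigma_t\varepsilon_t(\theta),\qquad\xi_t(\theta)=c_t\varepsilon_t(\theta)-\sigma_tZ_{t-1}(\theta).$$
The $\xi_t$ are recursive residuals in the sense of Brown et al. (1975). At the true parameter, $Z_t$ is the process of Lemma 3.

The function $Z_{t-1}(\theta)$ is affine in $\theta$, and its coefficient of $b$ is $-\sqrt{Q_{t-1}}$. Since $c_tv_t=\sigma_t\sqrt{Q_{t-1}}$, there are $\mathcal F_{t-1}$-measurable $\kappa_t,g_t$ such that, for all $\theta$,
$$c_t\langle\theta,X_t\rangle+\sigma_tZ_{t-1}(\theta)=\kappa_t+ag_t,\qquad\xi_t(\theta)=c_tY_t-\kappa_t-ag_t. \tag{6}$$
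Let $I_t=\sum_{k\le t}g_k^2$. Each map $(Z_{t-1},\varepsilon_t)\mapsto(Z_t,\xi_t)$ is a rotation. Applying these rotations to the difference between $\theta$ and $\theta'=(a',b')$ yields
$$\|\theta-\theta'\|_{V_T}^2=(a-a')^2I_T+\big(Z_T(\theta)-Z_T(\theta')\big)^2. \tag{7}$$
Lemma 3 controls the second term. The next lemma controls the growth of the first.

**Step 2: A one-round inequality.**

**Lemma 9.** *There is an absolute constant $C_0\ge16$ such that the following holds. Let $B\ge2$, $0<\lambda\le1/(C_0B^2)$, $c\ge0$, $c^2+\sigma^2=1$ and $\kappa,\gamma\in\mathbb R$. For $i\in\{0,1\}$, suppose that under $P_i$ the triple $(s,Z,r)$ is finitely supported, $\varepsilon$ is an independent standard normal, and*
$$cs+\sigma Z=\kappa+i\gamma+r,\qquad|r|\le\lambda,\qquad E_ie^{Z^2/B^2}\le2 .$$
*Let $p_i$ be the density of $Y=s+\varepsilon$ under $P_i$. Put $Z^+=cZ+\sigma\varepsilon$ and*
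$$D=E_1Z-E_0Z,\qquad D^+(y)=E_1[Z^+\mid Y=y]-E_0[Z^+\mid Y=y].$$
*Then*
$$\int\exp\big(\lambda[\gamma^2+D^+(y)^2-D^2]\big)\sqrt{p_0(y)p_1(y)}\,dy\le\exp(C_0\lambda^2B^4).$$

*Proof.* Replacing $(\sigma,Z)$ by $(-\sigma,-Z)$ if necessary, assume $\sigma\ge0$. Set
$$G=\gamma^2+(D^+)^2-D^2,\qquad\omega=\sqrt{p_0p_1},\qquad H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2=2-2\int\omega .$$
Write $\bar U_i(y)=E_i[U\mid Y=y]$. Let $\|\cdot\|_k$ be the $L^k$ norm for the sub-probability density $\omega$. Jensen's inequality gives $|D|\le2B$. For either $i$, Cauchy–Schwarz gives
$$\|f\|_k\le\|f\|_{L^{2k}(p_i)},\qquad\text{and}\qquad\Big|\int f\omega\Big|\le H\|f\|_{L^2(p_i)}\ \text{ if }\int fp_i=0. \tag{8}$$
With $\xi=c\varepsilon-\sigma Z$, we have under $P_i$
$$cY=\kappa+i\gamma+r+\xi,\qquad\sigma Z^+=\varepsilon-c\xi=\varepsilon-c(cY-\kappa-i\gamma-r). \tag{9}$$

*Reduction to the mean of $G$.* By (9), $\gamma=\bar\xi_0+\bar r_0-\bar\xi_1-\bar r_1$ at every $y$. Since $\xi^2+(Z^+)^2=Z^2+\varepsilon^2$, it follows that
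$$|G(y)|\le6B^2+4\sum_iE_i[Z^2+\varepsilon^2\mid Y=y].$$
By Cauchy–Schwarz and Jensen's inequality,
$$\int e^{|G|/(8B^2)}\omega\le e\prod_i\big(E_ie^{(Z^2+\varepsilon^2)/B^2}\big)^{1/2}\le9 .$$
Thus $\int|G|\omega\lesssim B^2$ and $\int G^2e^{\lambda|G|}\omega\lesssim B^4$. We will prove that
$$\int G\omega\lesssim B^2H+B^3\lambda. \tag{10}$$
Given (10), the inequality $e^x\le1+x+x^2e^{|x|}$ yields
$$\int e^{\lambda G}\omega\le1-\tfrac12H^2+C\lambda B^2H+C\lambda^2B^4 .$$
Maximizing over $H$ proves the lemma, as none of the implied constants depends on $C_0$.

If $H\ge1$, then (10) follows from $\int|G|\omega\lesssim B^2$. So assume $H<1$, which gives $\int\omega\ge1/2$.

*Expanding $G$.* Put
$$\zeta=\gamma-\sigma D,\qquad N_i(y)=E_i[Z^+\mid Y=y]-E_iZ^+,\qquad N=N_1-N_0=D^+-cD .$$
Then
$$G=2\sigma D\zeta+\zeta^2+2cDN+N^2 .$$
By (9), the functions $f_i(y)=c(y-E_iY)$ satisfy $\|f_i\|_{L^2(p_i)}\lesssim1+\sigma B$. Their difference $f_0-f_1$ is a constant within $2\lambda$ of $\zeta$. Applying (8) to $f_i$ and to $N_i$ gives
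$$|\zeta|\lesssim(1+\sigma B)H+\lambda,\qquad\Big|\int N\omega\Big|\lesssim BH. \tag{11}$$
So the first three terms of $G$ obey (10). It remains to show that
$$\|N\|_2^2\lesssim B^2H+B^3\lambda. \tag{12}$$

*Size and slope of $N$.* Let $\rho=\sigma+\lambda$. We claim that
$$\|N\|_4\lesssim\min\{B,\rho B^2\},\qquad\|N'\|_2\lesssim\rho B^2. \tag{13}$$
The bound by $B$ follows from (8) and Jensen's inequality.

For the bound by $\rho B^2$, let $(\tilde s,\tilde Z)$ be an independent copy of $(s,Z)$. Let $\phi$ be the standard normal density and $\Lambda=\log[\phi(y-s)/\phi(y-\tilde s)]$. Exchanging the two copies shows that
$$\begin{aligned}p_i(y)\big(\bar Z_i(y)-E_iZ\big)&=\tfrac12E_i\big[(Z-\tilde Z)(\phi(y-s)-\phi(y-\tilde s))\big]\\&=E_i\big[(Z-\tilde Z)\tanh(\Lambda/2)\,\phi(y-s)\big].\end{aligned}$$
In other words, $\bar Z_i(y)-E_iZ=E_i[(Z-\tilde Z)\tanh(\Lambda/2)\mid Y=y]$. At $y=Y$ we have $\Lambda=(s-\tilde s)\varepsilon+(s-\tilde s)^2/2$. Using $|\tanh x|\le\min\{1,|x|\}$ and the hypothesis, respectively,
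$$|\tanh(\Lambda/2)|\le|s-\tilde s|(1+|\varepsilon|),\qquad c|s-\tilde s|\le\sigma|Z-\tilde Z|+2\lambda .$$
As $N_i=c(\bar Z_i-E_iZ)+\sigma\bar\varepsilon_i$, we get $\|N_i\|_{L^8(p_i)}\lesssim\rho B^2$. By (8), this proves the first part of (13).

For the slope, differentiation of Bayes' formula gives $N_i'(y)=\sigma+\operatorname{Cov}_i(Z^+,s\mid Y=y)$. By (9), given $Y=y$, the variable $s=y-\varepsilon$ equals $-\sigma Z^++cr$ plus a constant. Hence
$$N_i'(y)=\sigma-\sigma\operatorname{Var}_i(Z^+\mid Y=y)+c\operatorname{Cov}_i(Z^+,r\mid Y=y).$$
So $\|N_i'\|_{L^4(p_i)}\lesssim\rho B^2$, which completes the proof of (13).

*Integration by parts.* We now compare a difference of scores with a Hellinger distance. Comparisons of this type for Gaussian mixtures appear in Jiang and Zhang (2009). We need one that retains the factor $\rho$, and prove it directly.

Let $\ell=\log(p_1/p_0)$. Tweedie's formula $p_i'/p_i=-\bar\varepsilon_i$ (Robbins, 1956) and (9) give
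$$\ell'=\bar\varepsilon_0-\bar\varepsilon_1,\qquad\omega'=-\tfrac12(\bar\varepsilon_0+\bar\varepsilon_1)\omega,\qquad\sigma N=-\ell'+c\zeta+c(\bar r_1-\bar r_0). \tag{14}$$
Let $\psi=\tanh(\ell/2)=(p_1-p_0)/(p_1+p_0)$. Then $\ell'=2\psi'+\psi^2\ell'$ and
$$\|\psi\|_2^2\le\int\frac{(p_1-p_0)^2}{2(p_1+p_0)}\le H^2 .$$
Since $N$ grows at most linearly and $\omega$ has Gaussian tails, integration by parts gives
$$\int\ell'N\omega=\int\psi\,\big[-2N'+(\bar\varepsilon_0+\bar\varepsilon_1)N+\psi\ell'N\big]\,\omega .$$
We have $|\psi|\le1$ and $\|\bar\varepsilon_i\|_4\lesssim1$. By Hölder's inequality and (13), $|\int\ell'N\omega|\lesssim\rho B^2H$.

Multiply the last identity in (14) by $N\omega$, integrate, and add $\lambda\|N\|_2^2$ to both sides. Using (11), and then both bounds on $\|N\|_4$,
$$\begin{aligned}\rho\|N\|_2^2&\lesssim\rho B^2H+(H+\lambda)\|N\|_4+\sigma BH\|N\|_4+\lambda\|N\|_4^2\\&\lesssim\rho\,(B^2H+B^3\lambda).\end{aligned}$$
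Dividing by $\rho>0$ gives (12). ∎

**Step 3: Two posterior samples are close.**

**Proposition 10.** *There are absolute constants $n_0,C_1$ such that the following holds for $d=2$ and every environment. Draw $\theta$ from a finitely supported prior, generate $\mathcal D$, and draw $\theta'$ from the posterior, independently of $\theta$ given $\mathcal D$. Then, for every $n\ge\max\{T,n_0\}$,*
$$\mathbb P\big(\|\theta-\theta'\|_{V_T}^2>C_1\sqrt T\log^{3/2}n\big)\le C_1/n .$$

*Proof.* Let $L=\log n$ and $B^2=100L$. Write $\pi_t(J)=\mathbb P(a\in J\mid\mathcal F_t)$. Observing $X_{t+1}$ does not change the posterior, because its kernel does not depend on $\theta$. The pairs $(\theta,\mathcal D)$ and $(\theta',\mathcal D)$ have the same law.

By Lemma 3 and the Gaussian tail bound, all $|Z_t(\theta)|$ and $|\varepsilon_t|$ are at most $B/2$ with probability at least $1-5/n$. So, with probability at least $1-10/n$,
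$$|Z_t(\vartheta)|\le B\quad\text{and}\quad|\xi_t(\vartheta)|\le B\qquad\text{for all }t\le T,\ \vartheta\in\{\theta,\theta'\}. \tag{15}$$
On this event, (6) gives
$$(a-a')^2g_t^2\le4B^2\qquad\text{for all }t. \tag{16}$$
If $T<L$, then (7) is at most $4(T+1)B^2\lesssim\sqrt TL^{3/2}$, and we are done. So assume $L\le T$, and set
$$\lambda=\frac{\sqrt{L/T}}{C_0B^2},\qquad m=\lceil2B^2T/\lambda\rceil .$$
If $n_0$ is large enough, then $m\le n^2$.

*Cells.* Fix a round $\tau$ and suppose that $I_\tau>0$. By (6), $\xi_t$ depends on the parameter only through its first coordinate. The first coordinates satisfying $|\xi_t|\le B$ for all $t\le\tau$ form an $\mathcal F_\tau$-measurable interval, possibly empty, of length at most $2B\sqrt{T/I_\tau}$. Split it into $m$ intervals of equal length, called the *$\tau$-cells*. If $x$ lies in a $\tau$-cell with midpoint $x_0$, then
$$|x-x_0|\sqrt{I_t}\le2B^2T/m\le\lambda\qquad\text{whenever }I_t\le4B^2TI_\tau. \tag{17}$$

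Call a $\tau$-cell $J$ *regular at time $t\ge\tau$* if $\pi_t(J)>0$ and
$$\mathbb E\big[e^{Z_t(\theta)^2/B^2}\mid\mathcal F_t,\,a\in J\big]\le2 .$$
Let $A_\tau$ be the index of the $\tau$-cell containing $a$, or zero if there is none. By Lemma 3 and Markov's inequality,
$$\mathbb E\big[e^{Z_t(\theta)^2/4}\mid\mathcal F_t,A_\tau\big]\le n^4\qquad\text{for all }\tau\le t\le T,$$
except with probability $3T^3/n^4\le3/n$. This bound implies regularity by Jensen's inequality, since $(n^4)^{4/B^2}<2$. Hence, with probability at least $1-6/n$,
$$\text{for every }\tau,\text{ each }\tau\text{-cell containing }a\text{ or }a'\text{ is regular at all times }t\ge\tau. \tag{18}$$

*A supermartingale for each pair of cells.* Fix a deterministic $\tau$ and two cell indices. Denote the corresponding cells by $J_0,J_1$ and their midpoints by $a_0,a_1$. For $t\ge\tau$, let $\mathcal E_t\in\mathcal F_t$ be the event that $I_\tau>0$, that $I_t\le4B^2TI_\tau$, and that both cells are regular at times $\tau,\dots,t$. On this event define
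$$D_t=\mathbb E[Z_t(\theta)\mid\mathcal F_t,a\in J_1]-\mathbb E[Z_t(\theta)\mid\mathcal F_t,a\in J_0].$$
We track square roots of posterior masses, a device familiar from Bayesian consistency (Walker, 2004):
$$M_t=\mathbf 1_{\mathcal E_t}\sqrt{\pi_t(J_0)\pi_t(J_1)}\,\exp\Big(\lambda\big[(a_1-a_0)^2(I_t-I_\tau)+D_t^2\big]-C_0\lambda^2B^4(t-\tau)\Big).$$

We claim that $(M_t)_{t\ge\tau}$ is a supermartingale. Let $t>\tau$. The event $\mathcal E_{t-1}\cap\{I_t\le4B^2TI_\tau\}$ belongs to $\mathcal F_{t-1}$, and $M_t=0$ outside it. On this event, let $P_i$ be the conditional law given $\mathcal F_{t-1}$ and $a\in J_i$. Take $(c,\sigma)=(c_t,\sigma_t)$ and
$$s=\langle\theta,X_t\rangle,\quad Z=Z_{t-1}(\theta),\quad r=(a-a_i)g_t,\quad\gamma=(a_1-a_0)g_t,\quad\kappa=\kappa_t+a_0g_t .$$
The three hypotheses of Lemma 9 follow from (6), (17) and regularity. In its notation, $D_{t-1}=D$ and $D_t=D^+(Y_t)$.

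If $p$ is the density of $Y_t$ given $\mathcal F_{t-1}$, Bayes' formula gives $\pi_t(J_i)=\pi_{t-1}(J_i)\,p_i(Y_t)/p(Y_t)$. Therefore
$$\mathbb E[M_t\mid\mathcal F_{t-1}]\le M_{t-1}\,e^{-C_0\lambda^2B^4}\int e^{\lambda[\gamma^2+(D^+)^2-D^2]}\sqrt{p_0p_1}\le M_{t-1},$$
which proves the claim.

We have $M_\tau\le e^{4\lambda B^2}\le e$ and $C_0\lambda^2B^4T\le L$. Given $\mathcal D$, the probability that $a\in J_0$ and $a'\in J_1$ is $\pi_T(J_0)\pi_T(J_1)$, which is at most its square root. With $K=7L/\lambda$, we conclude that
$$\mathbb P\big(\mathcal E_T,\ a\in J_0,\ a'\in J_1,\ (a_1-a_0)^2(I_T-I_\tau)>K\big)\le e^{L-\lambda K}\,\mathbb EM_T\le e\,n^{-6}. \tag{19}$$
There are at most $Tm^2\le n^5$ choices of $\tau$ and the two indices. So, except with probability $O(1/n)$, both (15) and (18) hold and none of the events in (19) occurs.

*Choosing the starting round.* Fix such an outcome. If $(a-a')^2I_T<1$, then (7) is at most $1+4B^2$. Otherwise, let $\tau$ be the first round with $(a-a')^2I_\tau\ge1$. By (16),
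$$(a-a')^2I_\tau\le1+4B^2,\qquad I_T\le\frac{4B^2T}{(a-a')^2}\le4B^2TI_\tau .$$
By (15), $a$ and $a'$ lie in $\tau$-cells, and by (18) the event $\mathcal E_T$ holds for this pair. Since the event in (19) does not occur, (17) gives
$$|a-a'|\sqrt{I_T-I_\tau}\le\sqrt K+2\lambda .$$
Substituting into (7), and noting that $K=700\,C_0\sqrt TL^{3/2}$,
$$\|\theta-\theta'\|_{V_T}^2\le(\sqrt K+2\lambda)^2+1+8B^2\lesssim\sqrt TL^{3/2}.\qquad∎$$

**Completing the proof.** Since $\mathbf X(\theta-\theta')=\varepsilon(\theta')-\varepsilon(\theta)$ is a difference of two standard Gaussian vectors, $\mathbb E\|\theta-\theta'\|_{V_T}^4\le48T^2$. Let $\bar\theta=\mathbb E[\theta'\mid\mathcal D]$. Jensen's inequality, Cauchy–Schwarz and Proposition 10 give
$$\mathbb E\big(\|\bar\theta-\theta\|_{V_T}^2-C_1\sqrt T\log^{3/2}n\big)_+\le\mathbb E\big(\|\theta'-\theta\|_{V_T}^2-C_1\sqrt T\log^{3/2}n\big)_+\lesssim T/\sqrt n .$$
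Take $n$ to be a large absolute multiple of $(T/\delta)^2$. Then $\log n\lesssim\log(T/\delta)$, and the left side is at most $\delta/2$ for every finitely supported prior. Lemma 2 supplies the estimator, and Markov's inequality gives the confidence statement. ∎

### C.2 Proof of Theorem 8

Let $h=\sqrt{\log(1/(4\delta))/T}$, so that $Th\ge100$. With $q_t$ as in (4) and $\mu_0=0$, the environment plays
$$X_t=q_t(-\mu_{t-1},1),\qquad\mu_t=\mu_{t-1}+\frac{q_tY_t}{(1+h)^t}.$$
Let $P_0$ be the law under $\theta=0$. Let $P_1$ be the law under $\theta=(1,b)$ with $b\sim\mathsf N(0,1)$.

Under $P_0$, the $Y_t$ are independent $\mathsf N(0,1)$. Under $P_1$, (4) holds with $U_t=Y_t$ and $\chi_t=1$, so they are independent $\mathsf N(0,1+h)$. The covariates are functions of the responses. The two laws of the data therefore satisfy
$$\mathrm{KL}(P_1\|P_0)=\tfrac T2\big(h-\log(1+h)\big)\le\tfrac14Th^2=\tfrac14\log\tfrac1{4\delta}. \tag{20}$$

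Under $P_1$, the signals $s_t=\langle\theta,X_t\rangle=q_t(b-\mu_{t-1})$ form a centered Gaussian sequence. By orthogonality of conditional expectations, $\mathbb Es_ts_k=h(1+h)^{-|t-k|/2}$. Thus $\|\theta\|_{V_T}^2=\sum_ts_t^2$ has mean $Th$ and variance
$$2h^2\sum_{t,k}(1+h)^{-|t-k|}\le2Th(h+2).$$
Chebyshev's inequality gives
$$P_1\big(\|\theta\|_{V_T}^2<Th/2\big)\le\frac8T+\frac{16}{Th}<\frac14 .$$

Suppose that some estimator has $\mathbb P_\theta(\|\hat\theta-\theta\|_{V_T}^2\ge Th/8)\le\delta$ for every $\theta$. The event $A=\{\|\hat\theta\|_{V_T}^2\ge Th/8\}$ depends only on the data, and $P_0(A)\le\delta$. The triangle inequality gives $P_1(A)\ge3/4-\delta\ge1/2$. By data processing,
$$\mathrm{KL}(P_1\|P_0)\ge P_1(A)\log\frac1{P_0(A)}-\log2\ge\frac12\log\frac1{4\delta},$$
which contradicts (20). ∎
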